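\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\mathsf{T}}
\newcommand{\um}{\epsilon_{\mathrm{mach}}}
\newcommand{\PR}{\textsc{PR-CG}}
\newcommand{\Pipe}{\textsc{pipe-PR-CG}}
\newcommand{\Safe}{\textsc{safe-PR-CG}}

\title{Convergence and attainable accuracy of unpreconditioned\\
predict-and-recompute conjugate gradient variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predict-and-recompute conjugate gradient variants of Chen and Carson need one global reduction per iteration, but their rounding error analysis does not show that they converge. In this paper we prove that they do, without a preconditioner, from a zero initial guess, and in the absence of underflow and overflow. Let $\kappa$ be the condition number and $\epsilon$ the accuracy of the basic kernels. For every tolerance $\tau$ with $C\epsilon\kappa\le\tau\le1$, the pipelined variant reduces its updated residual to $\tau\|A\|\|A^{-1}b\|$ without breakdown in $O(\sqrt\kappa\,(1+\log(1/\tau)))$ iterations. Explicit floating point examples show that this threshold is sharp up to a constant, for condition numbers up to about the inverse square root of the unit roundoff. Our bound on the residual gap depends on sudden drops of the residual and not on its growth. It leads to a safeguarded pipelined variant, which is backward stable when $\epsilon\kappa^{3/2}\log(1/\epsilon)$ is small. The variant without pipelining is backward stable when $\epsilon\kappa\log(1/\epsilon)$ is small. Under the hypotheses of the convergence theorem, we also bound the errors in both of Greenbaum's conditions for all three variants.
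\end{abstract}

\noindent\textbf{Key words.} conjugate gradient, pipelined Krylov subspace methods, rounding error analysis

\noindent\textbf{AMS subject classifications.} 65F10, 65G50, 65Y05

\section{Introduction and background}

The conjugate gradient method (CG) \cite{HS} solves $Ax=b$ for a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$. On a parallel machine its cost is often dominated by inner products, and many rearrangements have been proposed which merge these or overlap them with the matrix-vector product \cite{Meurant,CG,GV}. The rearrangements agree in exact arithmetic but can behave very differently in finite precision. Building on an idea of Meurant \cite{Meurant}, Chen and Carson \cite{CC} introduced the variants \PR{} and \Pipe{}, in which certain quantities are predicted by a recurrence, used once, and then recomputed. In their experiments both variants behave nearly as well as the standard implementation.

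The analysis in \cite{CC} has three parts. It shows, to first order, that the predicted value of $\|r_k\|^2$ is positive unless $\|r_{k-1}\|/\|r_k\|$ is very large. It expresses the residual gap $b-Ax_k-r_k$ in terms of local rounding errors, which in \Pipe{} are multiplied by ratios $\|r_i\|^2/\|r_j\|^2$ with $i\ge j$. Finally, it expresses the error in the three-term Lanczos recurrence in terms of local errors. The last two expressions are not bounded in terms of the data, and the analysis neither excludes breakdown nor shows that $r_k$ becomes small. Chen and Carson leave open the rate of convergence, and whether any of the variants they discuss satisfies the two conditions needed for Greenbaum's theory \cite{G89}.

Other work on communication-hiding variants has a similar scope. The residual gap is studied in \cite{CRSTT,Cools,CCV}, following \cite{G97}, and Greenbaum's conditions are checked numerically in \cite{GLC}. More is known for the standard algorithms. Strako\v{s} and Tich\'y \cite{ST} analyze local orthogonality in the Hestenes--Stiefel implementation. For the same implementation, Bake, Carson, and Ma \cite{BCM} prove that some iterate has small backward error without assuming that $r_k$ becomes small, and Sinha \cite{Sinha} bounds the precision needed to converge in $n$ steps. Chen \cite{Chen26}, extending work of Paige \cite{Paige10}, proves a version of Greenbaum's theorem for the Lanczos algorithm with a perturbation linear in the precision. These results do not cover predicted quantities. The error in a prediction is proportional to the \emph{previous} residual, and the computed coefficient $\beta_k$ need not even have the correct sign.

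In this paper we prove convergence and accuracy bounds for the unmodified \PR{} and \Pipe{} algorithms (Theorem~\ref{thm:main}). The hypotheses involve only the precision, the condition number, and the tolerance, and no higher order terms are dropped. To our knowledge, no earlier theorem of this kind exists for a pipelined CG variant. We show that the hypothesis for \Pipe{} cannot be weakened by more than a constant factor for condition numbers up to about $\um^{-1/2}$, where $\um$ is the unit roundoff (Theorem~\ref{thm:lower}). In particular, \Pipe{} is not backward stable. We also describe a safeguarded variant, \Safe{}, which avoids this loss at the price of repeating some iterations. Table~\ref{tab} summarizes these results. Finally, Theorem~\ref{thm:green} bounds the errors in Greenbaum's conditions and, under a further restriction on the precision, gives her minimax bound.

\begin{table}[ht]\centering
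\begin{tabular}{lll}\toprule
\textbf{variant}&\textbf{assumed small}&$\|b-Ax_m\|/(\|A\|\|x^*\|)$\\\midrule
\PR&$\epsilon\kappa\log(1/\epsilon)$&$O(\epsilon\,(m+\log(1/\epsilon)))$\\
\Pipe&$\epsilon\kappa$&$O(\epsilon\,(m+\kappa))$\\
\Safe&$M\epsilon\kappa^{3/2}\log(1/\epsilon)$&$O(\epsilon\,(m+M\sqrt m))$\\\bottomrule
\end{tabular}
\caption{Accuracy reached at some iteration $m=O(\sqrt\kappa\log(1/\epsilon))$ when the quantity in the middle column is below an absolute constant. Here $\epsilon$ is defined in \eqref{model} and $M$ is the threshold of the safeguard.}\label{tab}
\end{table}

As in the analysis of \cite{CC}, no preconditioner is used. We take $x_0=0$ and $b\ne0$, and write $x^*=A^{-1}b$ and $\kappa=\|A\|\|A^{-1}\|$. Norms are Euclidean or spectral, and $\|x\|_A^2=\ip{x}{Ax}$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide absolute constants only.

\section{Description of the variants}

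Algorithm~\ref{alg} shows all three variants. In \Pipe{} the products in line~\ref{l:mv} overlap with the reduction in line~\ref{l:ip}. A \emph{breakdown} is a division by a value of $\mu_k$ or $\nu_k$ which is not positive. We allow the prediction $\nu_k'$ to be zero or negative.

\begin{algorithm}[ht]
\caption{\PR{} and \Pipe{} \cite{CC}, and \Safe{}}\label{alg}
\begin{algorithmic}[1]
\State $x_0=0$, $r_0=p_0=b$, $s_0=Ap_0$; execute lines \ref{l:mv}, \ref{l:ip}, and \ref{l:al} with $k=0$
\For{$k=1,2,\dots$}
\State $x_k=x_{k-1}+\alpha_{k-1}p_{k-1}$, \ $r_k=r_{k-1}-\alpha_{k-1}s_{k-1}$
\State $\nu_k'=\nu_{k-1}-2\alpha_{k-1}\sigma_{k-1}+\alpha_{k-1}^2\gamma_{k-1}$; \ if pipelined, $w_k'=w_{k-1}-\alpha_{k-1}u_{k-1}$
\State $\beta_k=\nu_k'/\nu_{k-1}$, \ $p_k=r_k+\beta_kp_{k-1}$\label{l:be}
\State $s_k=w_k'+\beta_ks_{k-1}$ if pipelined, and $s_k=Ap_k$ otherwise
\State if pipelined, $u_k=As_k$, \ $w_k=Ar_k$\label{l:mv}
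\State $\mu_k=\ip{p_k}{s_k}$, \ $\sigma_k=\ip{r_k}{s_k}$, \ $\gamma_k=\ip{s_k}{s_k}$, \ $\nu_k=\ip{r_k}{r_k}$\label{l:ip}
\State (\Safe{} only) if $M^2\nu_k<\nu_{k-1}$, set $\nu_k'=\nu_k$, $w_k'=w_k$, and repeat lines \ref{l:be}--\ref{l:ip} once\label{l:safe}
\State $\alpha_k=\nu_k/\mu_k$\label{l:al}
\EndFor
\end{algorithmic}
\end{algorithm}

The variant \Safe{} is \Pipe{} with line~\ref{l:safe} added, for a fixed $M\ge1$. The test needs no communication. When it fires, it costs one more reduction, again overlapped with a matrix-vector product. The vectors $p_{k-1}$ and $s_{k-1}$ must be kept until the test has been made. If the test never fires, the two pipelined variants give identical results.

\section{Rounding error analysis}

We assume that there is no underflow or overflow, that scalar operations have relative error at most $\epsilon$, and that
\begin{equation}\label{model}
\begin{gathered}
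\|\operatorname{fp}(x+\alpha y)-(x+\alpha y)\|\le\epsilon(\|x\|+\|\alpha y\|),\\
\|\operatorname{fp}(Ax)-Ax\|\le\epsilon\|A\|\|x\|,\qquad
|\operatorname{fp}(\ip xy)-\ip xy|\le\epsilon\|x\|\|y\|.
\end{gathered}
\end{equation}
The usual kernels satisfy this with $\epsilon=O(n^{3/2}\um)$. From now on, the symbols of Algorithm~\ref{alg} denote computed quantities. Put $\rho_k=\|r_k\|$ and define the \emph{drop factors}
\[
\omega_k=1+\rho_{k-1}/\rho_k,
\]
except that $\omega_k=1$ if $k=0$ or if the safeguard fires in iteration $k$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $0<\tau\le1$, $\ell=1+\log(1/\tau)$, and $K=\min\{\sqrt\kappa\,\ell,\ \tau^{-2/3}\}$. Run Algorithm~\ref{alg} in the model \eqref{model}, and suppose that $\phi\le c$, where
\[
\phi=\begin{cases}
\epsilon\ell\,(\kappa+1/\tau)&\text{for \PR},\\
\epsilon\kappa/\tau&\text{for \Pipe},\\
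\epsilon\kappa MK&\text{for \Safe}.
\end{cases}
\]
Then the algorithm reaches, without breakdown, a first index $m$ with $\|r_m\|\le\tau\|A\|\|x^*\|$. Moreover $m\le CK$,
\begin{equation}\label{rate}
\|A^{-1/2}r_k\|\le C\exp\Big(-\frac{k}{C\sqrt\kappa}\Big)\|x^*\|_A\qquad(0\le k\le m),
\end{equation}
and
\begin{equation}\label{gap}
\|b-Ax_m-r_m\|\le C\epsilon\,(m+\Gamma)\|A\|\|x^*\|.
\end{equation}
Here $\Gamma=0$ for \PR{}, and $\Gamma=\min\{\kappa,(\sum_{k<m}\omega_k^2)^{1/2}\}$ for the pipelined variants. If $\kappa\tau\le1/4$, then also $\|x_m\|\ge\|x^*\|/2$.
\end{theorem}

Table~\ref{tab} follows by taking $\tau$ to be a large constant multiple of $\epsilon\log(1/\epsilon)$, then $\epsilon\kappa/c$, and then $\epsilon$; in the last case $\omega_k\lesssim M$. In the first and third rows $\kappa\tau\le1/4$, so these rows also bound the backward error $\|b-Ax_m\|/(\|A\|\|x_m\|)$. Note that $\omega_k\le2$ whenever the residual grows. Thus residual growth, which \cite{CC} identifies as the source of amplification, costs nothing in \eqref{gap}.

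We first study a general perturbed CG recurrence, and then show by induction that each variant satisfies it. The model is invariant under scaling of $A$ and $b$, so in the proofs of this section we take
\[
\|A\|=\|x^*\|=1.
\]
Write $e_k=A^{-1}r_k$ and $E_k=\ip{e_k}{r_k}$. We use without comment that $E_0\le1$, $\rho_k^2\le E_k\le\kappa\rho_k^2$, $\|e_k\|^2\le\kappa E_k$, and $\|Ad\|\le\|d\|_A\le\|d\|\le\sqrt\kappa\|d\|_A$. Since $\ell\lesssim K\le1/\tau$, we have $\epsilon K\le\epsilon\kappa\ell\lesssim\phi$ for every variant.

\subsection{Perturbed CG recurrences}

Let $d_{-1}=0$, and suppose that for $0\le k<m$,
\begin{equation}\label{pert}
d_k=d_{k-1}+\frac{r_k}{\rho_k^2}+z_k,\qquad
r_{k+1}=r_k-t_kAd_k+\xi_k,\qquad
t_k\|d_k\|_A^2=1+\chi_k.
\end{equation}
Exact CG is the case $d_k=p_k/\rho_k^2$ and $t_k=\alpha_k\rho_k^2$, with $z_k$, $\xi_k$, and $\chi_k$ equal to zero. Define
\[
\Theta=\sum_{k<m}\big(\rho_k\|z_k\|+\|d_k\|\|\xi_k\|+|\chi_k|\big),\qquad
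a_k=\frac1{\|d_k\|_A},\qquad D_k=\sum_{j=0}^k\frac1{\rho_j^2},\qquad G_k=\sum_{j=k}^{m-1}t_j .
\]

\begin{proposition}\label{prop}
There is an absolute constant $\theta\in(0,1/100]$ with the following property. Suppose that \eqref{pert} holds with $\|e_0\|=1$, and that
\begin{equation}\label{hyp}
\Theta\le\theta,\qquad\text{and}\qquad \rho_k>\tau,\quad \kappa\ell\|\xi_k\|\le\theta t_k\|d_k\|\quad(0\le k<m).
\end{equation}
Then $m\lesssim K$, the bound \eqref{rate} holds, and for $0\le k<m$,
\begin{gather}
\max\{\rho_k,\rho_{k+1}\}\le2a_k,\qquad|\ip{r_{k+1}}{d_k}|\le\Theta,\qquad\|d_k\|^2\asymp D_k,\label{P1}\\
E_kD_k\lesssim\kappa,\qquad 0.9\,t_k\le E_k-E_{k+1}\le1.1\,t_k,\qquad\|e_{k+1}\|\lesssim1.\label{P2}
\end{gather}
Furthermore,
\begin{equation}\label{P3}
Q^2:=\sum_{k<m}\frac{G_k^2}{\rho_k^2}\lesssim1,\qquad
\sum_{k<m}\rho_k\lesssim1,\qquad
\sum_{k<m}\frac{t_k}{G_k}\lesssim\ell,\qquad
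\sum_{k<m}t_k\|d_k\|\lesssim\ell .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $m\ge1$. Note that $d_k\ne0$ and $t_k=(1+\chi_k)a_k^2>0$.

\emph{Step 1: the step lengths.} We apply a telescoping argument of Paige \cite{Paige76} to the Golub--Kahan form of the recurrence. Let $q_k=(-1)^kr_k/\rho_k$, with $q_m$ any unit vector if $r_m=0$. Put
\[
S=\begin{bmatrix}0&A^{1/2}\\A^{1/2}&0\end{bmatrix},\qquad
v_{2k}=\begin{bmatrix}q_k\\0\end{bmatrix},\qquad
v_{2k+1}=\begin{bmatrix}0\\(-1)^ka_kA^{1/2}d_k\end{bmatrix},
\]
and $\zeta_{-1}=0$, $\zeta_{2k}=\rho_k/a_k$, $\zeta_{2k+1}=\rho_{k+1}/a_k$. The $v_i$ are unit vectors, and consecutive ones are orthogonal. By \eqref{pert},
\begin{equation}\label{chain}
Sv_i=\zeta_{i-1}v_{i-1}+\zeta_iv_{i+1}+f_i\qquad(0\le i<2m),
\end{equation}
where $\|f_{2k}\|=\rho_k\|z_k\|_A$ and $\|f_{2k+1}\|=\|\xi_k/a_k-\chi_ka_kAd_k\|$. Hence $\sum_i\|f_i\|\le\Theta$.

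Let $\psi_i=\zeta_{i-1}\zeta_i\ip{v_{i-1}}{v_{i+1}}$, so $\psi_0=0$, and let $\zeta=\max_i\zeta_i$. The identity $\ip{v_{i+1}}{Sv_i}=\ip{v_i}{Sv_{i+1}}$ gives $|\psi_{i+1}-\psi_i|\le\zeta_i(\|f_i\|+\|f_{i+1}\|)$, so $|\psi_i|\le2\zeta\Theta$. Also
\[
\zeta_{i-1}^2+\zeta_i^2+2\psi_i=\|Sv_i-f_i\|^2\le(1+\Theta)^2 .
\]
Therefore $\zeta^2\le(1+\Theta)^2+4\zeta\Theta$, and
\begin{equation}\label{psi}
\zeta\le2,\qquad|\psi_i|\le4\Theta .
\end{equation}
This proves the first bound in \eqref{P1}. In particular $\rho_k^2\le5t_k$.

\emph{Step 2: local orthogonality.} Let $o_k=\ip{r_{k+1}}{d_k}$, so $o_{-1}=0$. By \eqref{pert},
\[
o_k-o_{k-1}=\ip{r_k}{z_k}-\chi_k+\ip{\xi_k}{d_k}.
\]
Thus $\sum_k|o_k-o_{k-1}|\le\Theta$ and $|o_k|\le\Theta$. Define
\begin{align*}
\pi_{2k}&=\ip{r_k}{d_k+d_{k-1}}=1+2o_{k-1}+\ip{r_k}{z_k},\\
\pi_{2k+1}&=\ip{r_k+r_{k+1}}{d_k}=1+o_{k-1}+o_k+\ip{r_k}{z_k}.
\end{align*}
Then $|\pi_i-1|\le3\Theta$ and $\sum_{i\ge1}|\pi_i-\pi_{i-1}|\le4\Theta$. Factoring differences of squares gives
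\begin{align}
\|d_k\|^2-\|d_{k-1}\|^2&=\pi_{2k}/\rho_k^2+\ip{z_k}{d_k+d_{k-1}},\label{dd}\\
E_k-E_{k+1}&=\pi_{2k+1}t_k-\ip{\xi_k}{e_k+e_{k+1}}.\label{EE}
\end{align}
The second identity is a perturbed form of one in \cite{HS}; compare \cite{ST}. Let $N=\max_{j\le k}\|d_j\|$. Since $\sum_{j\le k}\|z_j\|\le\Theta\sqrt{D_k}$, summing \eqref{dd} gives $N^2\le1.03D_k+0.02N\sqrt{D_k}$, so $N\le1.03\sqrt{D_k}$. The same sum then gives $\|d_k\|^2\ge0.9D_k$. This completes \eqref{P1}.

\emph{Step 3: the size of the search directions.} List the pairs
\[
(e_0,d_{-1}),\ (e_0,d_0),\ (e_1,d_0),\ (e_1,d_1),\ \dots,\ (e_m,d_{m-1})
\]
and number them $0,\dots,2m$. For the $i$th pair $(e,d)$ put $X_i=\ip ed$ and $Y_i=\|e\|_A^2\|d\|^2$. Let $Y=\max_iY_i$. Then $X_0=Y_0=0$ and $|X_i|\le\|e\|\|d\|\le\sqrt{\kappa Y}$. By \eqref{pert},
\[
X_{2k+1}-X_{2k}=E_k/\rho_k^2+\ip{e_k}{z_k},\qquad
X_{2k+2}-X_{2k+1}=-t_k\|d_k\|^2+\ip{A^{-1}\xi_k}{d_k}.
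\]
Comparing with \eqref{dd} and \eqref{EE}, we find $Y_{i+1}-Y_i=\pi_i(X_{i+1}-X_i)+R_i$, where
\begin{align*}
R_{2k}&=E_k\ip{z_k}{d_k+d_{k-1}}-\pi_{2k}\ip{e_k}{z_k},\\
R_{2k+1}&=\|d_k\|^2\ip{\xi_k}{e_k+e_{k+1}}-\pi_{2k+1}\ip{A^{-1}\xi_k}{d_k}.
\end{align*}
In absolute value these are at most $2(\sqrt{\kappa Y}+\kappa)$ times $\rho_k\|z_k\|$ and $\|d_k\|\|\xi_k\|$, respectively. Summation by parts gives
\[
Y_j=\pi_{j-1}X_j-\sum_{0<i<j}(\pi_i-\pi_{i-1})X_i+\sum_{i<j}R_i .
\]
Hence $Y\le(1+9\Theta)\sqrt{\kappa Y}+2\Theta\kappa$, so $Y\le2\kappa$ and $E_kD_k\lesssim\kappa$.

By \eqref{hyp}, the last term of \eqref{EE} is at most $(\theta t_k/\kappa)\cdot2\sqrt{\kappa Y}\le3\theta t_k$ in absolute value. This proves the second claim in \eqref{P2}. In particular, $E_k$ decreases and $0.9\,G_k\le E_k$.

\emph{Step 4: a potential.} Since $t_k/G_k\le\log(G_k/G_{k+1})$ for $k<m-1$, and $G_{m-1}=t_{m-1}\ge\tau^2/5$, we have $\sum_kt_k/G_k\lesssim\ell$. Since $G_k$ decreases,
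\begin{equation}\label{GD}
G_k\sqrt{D_k}\le Q,\qquad\text{and so}\qquad\sum_{k<m}t_k\|d_k\|\lesssim Q\ell .
\end{equation}
To bound $Q$, let $y_k=e_k-G_kd_{k-1}$. An error extrapolated along the search direction is also the basis of the exact arithmetic potential of Karimi and Vavasis \cite{KV}. We have $\|y_0\|=1$ and
\[
y_{k+1}=y_k'-G_kz_k+A^{-1}\xi_k,\qquad\text{where}\quad y_k'=y_k-G_kr_k/\rho_k^2 .
\]
Because $\ip{y_k}{r_k}=E_k-G_ko_{k-1}\ge\frac34G_k$,
\[
\|y_k'\|^2\le\|y_k\|^2-\tfrac12G_k^2/\rho_k^2 .
\]
By \eqref{hyp} and \eqref{GD}, $P:=\sum_k\|y_{k+1}-y_k'\|\lesssim\theta Q$. No constant so far depends on $\theta$, and we now fix $\theta$ so that $P\le Q/4$. All $y_k$ and $y_k'$ have norm at most $1+P$, so summing the last display gives $Q^2/2\le1+2P(1+P)$. Therefore $Q\le3$. It follows that $\|e_{k+1}\|\le\|y_{k+1}\|+G_k\|d_k\|\lesssim1$.

\emph{Step 5: the two rates.} Let $H^2=\sum_{k<m}(k+1)^2\rho_k^2$. As in the proof of Hardy's inequality,
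\[
H^2\le5\sum_{k<m}(k+1)^2t_k=5\sum_{k<m}(2k+1)G_k\le10HQ .
\]
Thus $H\lesssim1$. Cauchy--Schwarz gives $\sum_{k<m}\rho_k\lesssim1$, and $\rho_k>\tau$ gives $m\lesssim\tau^{-2/3}$.

Next, for $j\ge1$ and $i+j\le m$,
\[
D_{i+j-1}\ge\frac{j^2}{\rho_i^2+\dots+\rho_{i+j-1}^2}\gtrsim\frac{j^2}{E_i}.
\]
By Step 3, $E_{i+j}\lesssim\kappa E_i/j^2$. So $E_k$ is at least halved in every $O(\sqrt\kappa)$ steps, which is \eqref{rate}. Since $E_{m-1}>\tau^2$, we obtain $m\lesssim\sqrt\kappa\,\ell$.
\end{proof}

For the induction, we need some of these bounds for the next search direction, before its step length is known.

\begin{lemma}\label{lem:next}
Assume \eqref{pert} and \eqref{hyp} for some $m\ge0$. Suppose that $\rho_m>0$ and $d_m=d_{m-1}+r_m/\rho_m^2+z_m$ with $\rho_m\|z_m\|\le1/4$. Then $d_m\ne0$, and for $0\le k\le m$,
\begin{gather}
\rho_k^2\lesssim a_k^2\lesssim E_k,\qquad\|d_k\|^2\asymp D_k,\qquad 1\lesssim a_k^2D_k\lesssim E_kD_k\lesssim\kappa,\label{N1}\\
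\sum_{j=0}^ma_j^2D_j\lesssim\kappa\ell,\qquad\sum_{j=k}^ma_j^2\sqrt{D_j}\lesssim\sqrt{\kappa E_k}.\label{N2}
\end{gather}
\end{lemma}

\begin{proof}
In \eqref{N1} only $k=m$ is new. By \eqref{P1}, $\ip{r_m}{d_m}\ge1/2$. Hence $\|d_m\|\ge1/(2\rho_m)$ and $a_m^2\le4E_m$. Since $\|d_m-d_{m-1}\|\le2/\rho_m$, we get $\|d_m\|\asymp\|d_{m-1}\|+1/\rho_m\asymp\sqrt{D_m}$ and $\|d_m\|_A\le4/\rho_m$. Also $E_mD_m\le E_mD_{m-1}+\kappa\lesssim\kappa$.

For $j<m$, \eqref{P2} gives
\[
a_j^2D_j\lesssim\kappa\frac{t_j}{G_j},\qquad
a_j^2\sqrt{D_j}\lesssim\sqrt\kappa\,\frac{E_j-E_{j+1}}{\sqrt{E_j}}\lesssim\sqrt\kappa\,\big(\sqrt{E_j}-\sqrt{E_{j+1}}\big).
\]
For $j=m$ the left sides are $O(\kappa)$ and $O(\sqrt{\kappa E_m})$. Summing proves \eqref{N2}.
\end{proof}

\subsection{Predict-and-recompute CG}\label{sec:pr}

For all variants, set $t_k=\alpha_k\rho_k^2$ and $\bar p_k=p_k/\rho_k^2$. Set
\[
d_k=\bar p_k\quad\text{for \PR},\qquad d_k=A^{-1}s_k/\rho_k^2\quad\text{for the pipelined variants},
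\]
and let \eqref{pert} define $z_k$, $\xi_k$, and $\chi_k$. Call $m$ \emph{admissible} if $r_m$ is computed without breakdown and \eqref{hyp} holds. The index $0$ is admissible. We will prove, for small enough $c$, that
\begin{equation}\label{ind}
\text{if $m$ is admissible and $\rho_m>\tau$, then $m+1$ is admissible.}
\end{equation}
Admissible indices are $O(K)$ by Proposition~\ref{prop}. So \eqref{ind} proves Theorem~\ref{thm:main} up to and including \eqref{rate}. The constants in the proposition and the lemma are absolute, so none of the constants below depends on $m$ or $c$.

Fix an admissible $m$ with $\rho_m>\tau$; then $\nu_m>0$. We begin with estimates that hold for every variant. Write $\delta_{r_k}$, $\delta_{p_k}$, and so on for the error committed in a vector update. Let $1\le k\le m$. The update of $r_k$ and \eqref{model} give $\alpha_{k-1}\|s_{k-1}\|\lesssim\rho_{k-1}+\rho_k$. Hence both $\rho_k^2$ and the predicted $\nu_k'$ differ from $\|r_{k-1}-\alpha_{k-1}s_{k-1}\|^2$ by $O(\epsilon(\rho_{k-1}+\rho_k)^2)$. This is the bound on the $\nu'$-gap from \cite{CC}. It implies
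\begin{equation}\label{beta}
\beta_k\frac{\rho_{k-1}^2}{\rho_k^2}=1+\Delta_k,\qquad|\Delta_k|\lesssim\epsilon\omega_k^2,\qquad\text{while}\qquad\omega_k\rho_k\le4a_{k-1}
\end{equation}
by \eqref{P1}. These bounds also hold when the safeguard fires. We do not need $\Delta_k$ to be small. The update of $p_k$ becomes
\begin{equation}\label{pbar}
\bar p_k=\bar p_{k-1}+r_k/\rho_k^2+\bar z_k,\qquad\bar z_k=\Delta_k\bar p_{k-1}+\delta_{p_k}/\rho_k^2,
\end{equation}
with $\bar p_{-1}=\bar z_0=0$. By \eqref{model} and \eqref{beta},
\begin{equation}\label{zbar}
\rho_k\|\bar z_k\|\lesssim\epsilon\big(1+\omega_k^2\rho_k\|\bar p_{k-1}\|\big)\lesssim\epsilon\big(1+\omega_ka_{k-1}\|\bar p_{k-1}\|\big).
\end{equation}
We write $\Omega_m=\omega_0+\dots+\omega_m$.

Now consider \PR{}, where $z_k=\bar z_k$. Since $\omega_k\le4a_{k-1}/\tau$, \eqref{zbar} and \eqref{P3} give
\[
\sum_{k\le m}\rho_k\|z_k\|\lesssim\epsilon m+\frac\epsilon\tau\sum_{k<m}t_k\|d_k\|\lesssim\frac{\epsilon\ell}\tau\le\phi .
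\]
So Lemma~\ref{lem:next} applies. For $k\le m$ we have $s_k/\rho_k^2=Ad_k+O(\epsilon\|d_k\|)$, and therefore
\[
a_k^2\mu_k/\rho_k^4=1+O(\epsilon a_k^2D_k).
\]
The error term is $O(\epsilon\kappa)$. Hence $\mu_m>0$. Since $t_k=(1+O(\epsilon))\rho_k^4/\mu_k$, we also get $|\chi_k|\lesssim\epsilon a_k^2D_k$. Next, $t_k\|d_k\|\gtrsim a_k^2/\rho_k\gtrsim\rho_k$, so
\begin{equation}\label{xi}
\|\xi_k\|\lesssim\epsilon(\rho_k+t_k\|d_k\|)\lesssim\epsilon t_k\|d_k\|,\qquad\|d_k\|\|\xi_k\|\lesssim\epsilon a_k^2D_k .
\end{equation}
By \eqref{N2}, the value of $\Theta$ for $m+1$ steps is $O(\epsilon\ell/\tau+\epsilon\kappa\ell)$. Using instead $a_k^2D_k\lesssim\kappa$ term by term, here and in \eqref{zbar}, shows that it is $O(\epsilon\kappa\Omega_m)$. Thus
\begin{equation}\label{Theta}
\Theta\lesssim\min\{\phi,\ \epsilon\kappa\Omega_m\}\qquad\text{for $m+1$ steps.}
\end{equation}
Together with \eqref{xi} and $\epsilon\kappa\ell\lesssim\phi$, this proves \eqref{ind} for \PR{}.

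\subsection{Pipelined predict-and-recompute CG}

We keep $m$ as above. For \Pipe{}, \eqref{P3} gives
\[
\Omega_m\le m+1+\frac1\tau\sum_{k<m}\rho_k\lesssim\frac1\tau .
\]
This is why the hypothesis for \Pipe{} contains no iteration count. For \Safe{} we have $\omega_k\lesssim M$, so $\Omega_m\lesssim MK$. In both cases
\begin{equation}\label{Omega}
\epsilon\kappa\Omega_m\lesssim\phi .
\end{equation}

As observed in \cite{CC}, the error in the predicted $w_k'$ is a sum of local errors:
\[
w_k'-Ar_k=(w_{k-1}-Ar_{k-1})-\alpha_{k-1}(u_{k-1}-As_{k-1})+\delta_{w_k'}-A\delta_{r_k}.
\]
Hence $\|w_k'-Ar_k\|\lesssim\epsilon\omega_k\rho_k$, which also holds when the safeguard fires. Dividing the update of $s_k$ by $\rho_k^2$ gives
\[
Az_k=(w_k'-Ar_k+\delta_{s_k})/\rho_k^2+\Delta_kAd_{k-1}.
\]
By \eqref{model}, \eqref{beta}, and $\|Ad_{k-1}\|\le1/a_{k-1}$,
\begin{equation}\label{zpipe}
\rho_k\|Az_k\|\lesssim\epsilon\omega_k+\epsilon\omega_k^2\rho_k/a_{k-1}\lesssim\epsilon\omega_k,\qquad\rho_k\|z_k\|\lesssim\epsilon\kappa\omega_k .
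\end{equation}
The final bounds hold for $k=0$ as well. By \eqref{Omega}, Lemma~\ref{lem:next} applies.

The coefficient $\mu_k$ involves both $p_k$ and $s_k$, so we must also control the scaled gap
\[
h_k=\frac{Ap_k-s_k}{\rho_k^2}=A(\bar p_k-d_k)=\sum_{j\le k}A(\bar z_j-z_j),\qquad h_{-1}=0 .
\]
We claim that for $0\le k\le m$,
\begin{gather}
\rho_k\|\bar z_k\|\lesssim\epsilon\sqrt\kappa\,\omega_k,\qquad
\|h_k-h_{k-1}\|\lesssim\epsilon\Big(\frac{\omega_k}{\rho_k}+\sqrt{D_k}\Big)\lesssim\epsilon\omega_k\sqrt{D_k},\label{C1}\\
\|\bar p_k-d_k\|\le\sqrt{D_k},\qquad\sqrt{E_k}\,\|h_k\|\le1.\label{C2}
\end{gather}
For $k=0$ this follows from \eqref{zpipe}. Suppose it holds for all indices below $k$. Then $\|\bar p_{k-1}\|\lesssim\sqrt{D_{k-1}}$, and the first bound in \eqref{C1} follows from \eqref{zbar} and \eqref{N1}. Consequently
\[
\|\bar p_k-d_k\|\le\sum_{j\le k}\|\bar z_j-z_j\|\lesssim\epsilon\kappa\Omega_m\sqrt{D_k},
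\]
which gives the first bound in \eqref{C2} for small $c$.

Next, \eqref{model} implies $\|\delta_{p_k}\|\lesssim\epsilon(\rho_k+\|p_k\|)\lesssim\epsilon\rho_k^2\sqrt{D_k}$. Also $\|A\bar p_{k-1}\|\le1/a_{k-1}+E_{k-1}^{-1/2}\lesssim1/a_{k-1}$. So \eqref{pbar} and \eqref{beta} give $\|A\bar z_k\|\lesssim\epsilon(\omega_k/\rho_k+\sqrt{D_k})$. With \eqref{zpipe}, this is the second bound in \eqref{C1}. Finally,
\[
\sqrt{E_k}\,\|h_k\|\lesssim\epsilon\sum_{j\le k}\omega_j\sqrt{E_jD_j}\lesssim\epsilon\sqrt\kappa\,\Omega_m,
\]
which gives the second bound in \eqref{C2}. The constants in \eqref{C1} do not grow with $k$, because the induction enters their derivation only through \eqref{C2}. This proves the claim.

We now have
\[
\mu_k/\rho_k^4=\ip{\bar p_k}{Ad_k}+O(\epsilon\sqrt{D_k}/a_k),\qquad\ip{\bar p_k}{Ad_k}=a_k^{-2}+\ip{h_k}{d_k}.
\]
Exchanging the order of summation and using \eqref{N1}, \eqref{N2}, and \eqref{C1},
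\begin{align*}
\sum_{k\le m}\Big|\frac{a_k^2\mu_k}{\rho_k^4}-1\Big|
&\lesssim\epsilon\sqrt\kappa\,(m+1)+\sum_{j\le m}\|h_j-h_{j-1}\|\sum_{k=j}^ma_k^2\sqrt{D_k}\\
&\lesssim\epsilon\sqrt\kappa\,(m+1)+\epsilon\sum_{j\le m}\omega_j\sqrt{\kappa E_jD_j}\ \lesssim\ \epsilon\kappa\Omega_m .
\end{align*}
By \eqref{Omega}, $\mu_m>0$ and $\sum_{k\le m}|\chi_k|\lesssim\epsilon\kappa\Omega_m$. Here $\xi_k=\delta_{r_{k+1}}$, so \eqref{xi} holds again, and $\sum_{k\le m}\|d_k\|\|\xi_k\|\lesssim\epsilon\kappa(m+1)$. With \eqref{zpipe}, this proves \eqref{Theta} and \eqref{ind} for both pipelined variants.

\subsection{Maximum attainable accuracy}

From now on, $m$ is the stopping index of Theorem~\ref{thm:main}. It is admissible, and the estimates above hold for all $k<m$. We have $x_{j+1}=x_j+t_j\bar p_j+\delta_{x_{j+1}}$ and $\bar p_j-d_j=\sum_{i\le j}(\bar z_i-z_i)$. Summing and using \eqref{pert}, we find for $k\le m$ that
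\begin{equation}\label{xid}
x_k=x^*-e_k+\sum_{j<k}\Big[A^{-1}\xi_j+(G_j-G_k)(\bar z_j-z_j)+\delta_{x_{j+1}}\Big].
\end{equation}
The first terms in brackets have total norm $O(\epsilon\kappa\ell)$, by \eqref{xi} and \eqref{P3}. The second terms vanish for \PR{}. For the pipelined variants their total norm is at most $Q\sum_j\rho_j\|\bar z_j-z_j\|\lesssim\phi$. By \eqref{GD}, $t_j\sqrt{D_j}\lesssim1$, so
\[
\|\xi_j\|\lesssim\epsilon,\qquad\|\delta_{x_{j+1}}\|\lesssim\epsilon(\|x_j\|+1).
\]
Since $\|e_k\|\lesssim1$ and $\epsilon m\lesssim\phi$, it follows that $\max_k\|x_k\|\lesssim1$. The whole sum in \eqref{xid} is therefore $O(\phi)$. As $\|e_m\|\le\kappa\tau$, we get $\|x_m\|\ge1/2$ when $\kappa\tau\le1/4$.

Multiplying \eqref{xid} by $A$, with $k=m$, gives
\[
\|b-Ax_m-r_m\|\lesssim\epsilon m+\sum_{j<m}G_j\|A(\bar z_j-z_j)\| .
\]
This is \eqref{gap} for \PR{}. For the pipelined variants, \eqref{C1} and \eqref{GD} bound the last sum by a constant times
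\[
\epsilon m+\epsilon\sum_{j<m}\omega_j\frac{G_j}{\rho_j}.
\]
By Cauchy--Schwarz, $\sum_j\omega_jG_j/\rho_j\le Q(\sum_j\omega_j^2)^{1/2}$. Alternatively, $G_j\lesssim\kappa\rho_j^2$ gives $\omega_jG_j/\rho_j\lesssim1+\kappa\rho_{j-1}$, where $\rho_{-1}=0$. By \eqref{P3} these terms sum to $O(m+\kappa)$. This completes the proof of Theorem~\ref{thm:main}.\qed

The amplification factors $\rho_i^2/\rho_j^2$ of \cite{CC} are present in this argument. They occur only in the combination $\sum_{i\ge j}\alpha_i\rho_i^2/\rho_j^2=G_j/\rho_j^2$, which Step~4 controls however much the residual oscillates.

\subsection{Understanding convergence}

The rate \eqref{rate} uses only the extreme eigenvalues. Greenbaum's theory \cite{G89} takes the whole spectrum $\lambda_1,\dots,\lambda_n$ into account. It requires the normalized residuals $q_k=(-1)^kr_k/\rho_k$ to nearly satisfy the Lanczos recurrence, and consecutive ones to be nearly orthogonal.

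\begin{theorem}\label{thm:green}
Under the hypotheses of Theorem~\ref{thm:main}, let $\eta=C'\min\{\phi,\ \epsilon\kappa\sum_{k<m}\omega_k\}$ for a sufficiently large absolute constant $C'$. Put $g_k=\rho_{k+1}/(\alpha_k\rho_k)$. Then for $0\le k<m$, omitting terms which contain the index $-1$,
\begin{equation}\label{conds}
\Big\|Aq_k-g_kq_{k+1}-\Big(\frac1{\alpha_k}+\frac{\beta_k}{\alpha_{k-1}}\Big)q_k-g_{k-1}q_{k-1}\Big\|\le\eta\|A\|,\qquad
g_k|\ip{q_k}{q_{k+1}}|\le\eta\|A\|.
\end{equation}
If in addition $\eta\sqrt\kappa\le1/2$, then for $0\le k\le m$,
\begin{equation}\label{minimax}
\|A^{-1/2}r_k\|\le3\|x^*\|_A\min_{\substack{\deg p\le k\\p(0)=1}}\ \max_{z\in\mathcal L}|p(z)|+\|A^{-1/2}r_m\|,
\end{equation}
where $\mathcal L$ is the set of $z>0$ with $|\sqrt z-\sqrt{\lambda_i}|\le\eta\|A\|^{1/2}$ for some $i$.
\end{theorem}

\begin{proof}
Assume $m\ge1$. By \eqref{Theta}, $\Theta+\epsilon\lesssim\eta/C'$. Applying \eqref{chain} twice to $v_{2k}$ and using \eqref{psi} gives
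\[
Aq_k=\zeta_{2k}\zeta_{2k+1}q_{k+1}+(\zeta_{2k}^2+\zeta_{2k-1}^2)q_k+\zeta_{2k-2}\zeta_{2k-1}q_{k-1}+O(\Theta).
\]
The computed coefficients are
\[
g_k=\frac{\zeta_{2k}\zeta_{2k+1}}{1+\chi_k},\qquad
\frac1{\alpha_k}=\frac{\zeta_{2k}^2}{1+\chi_k},\qquad
\frac{\beta_k}{\alpha_{k-1}}=\frac{(1+\Delta_k)\zeta_{2k-1}^2}{1+\chi_{k-1}},
\]
and $|\Delta_k|\zeta_{2k-1}^2\lesssim\epsilon$ by \eqref{beta}. This proves the first bound in \eqref{conds}. The second follows from \eqref{psi} with $i=2k+1$.

Now apply Lemma~\ref{lem:dil} to \eqref{chain}, with $C'$ so large that $10\Theta\le\eta$. The eigenvalues of the resulting matrix $\hat S$ lie within $\eta$ of the numbers $\pm\sqrt{\lambda_i}$. So $\hat A=\hat S^2$ is positive definite with spectrum in $\mathcal L$. The vectors
\[
\hat r_k=(-1)^k\rho_k\hat v_{2k},\qquad\hat d_k=(-1)^k\hat S^{-1}\hat v_{2k+1}/a_k
\]
satisfy \eqref{pert} for $\hat A$, with step lengths $a_k^2$ and no perturbations. They therefore come from exact CG. Its squared errors $\hat E_k=\|\hat S^{-1}\hat r_k\|^2$ satisfy $\hat E_k-\hat E_{k+1}=a_k^2$, and $\hat E_k\le\hat E_0\max_{\mathcal L}|p|^2$ for every polynomial $p$ allowed in \eqref{minimax}. Since $\hat r_0$ is $r_0$ padded with zeros and $\eta\sqrt\kappa\le1/2$, a Neumann series gives $\hat E_0\le4E_0$. By \eqref{P2}, $E_k-E_m\le1.1\,G_k\le2\hat E_k$. Taking square roots gives \eqref{minimax}.
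\end{proof}

\section{Numerical examples}

The following examples can be followed exactly by hand. We use binary floating point arithmetic with rounding to nearest and unit roundoff $\um$. Every product is rounded before it is added, and there is no underflow. For $y\in\mathbb R$ write $[y]=(1+y,\,1-y)^\T$.

\begin{theorem}\label{thm:lower}
Let $\kappa$ be a power of two with $8\le\kappa\le\um^{-1/2}/4$. Put $\lambda=1/\kappa$, and run \Pipe{} on
\[
A=\frac12\begin{bmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{bmatrix},\qquad b=[\delta].
\]
The matrix $A$ has norm $1$ and condition number $\kappa$. If $\delta=\um\kappa/4$, then the algorithm breaks down with $\mu_1=0$ and $\|r_1\|>\um\kappa\|x^*\|/5$. If $\delta=7\um\kappa/4$, then it terminates with $r_2=0$. In both cases every computed iterate satisfies
\[
\|b-Ax_k\|>\tfrac15\,\um\kappa\,\|A\|\|x^*\|.
\]
\end{theorem}

\begin{proof}
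The eigenvalues of $A$ are $1$ and $\lambda$, and $A[y]=[\lambda y]$. So $x^*=[\kappa\delta]$. Since $\kappa\delta\le7/64$, we have $\|x^*\|\le1.01\sqrt2$.

We use one rounding rule. A multiple of $2\um$ between $3/4$ and $5/4$ is a floating point number, and every real number within $\um/4$ of it is rounded to it. Both $\lambda$ and $\delta$ are multiples of $2\um$, so the data are stored exactly.

Let $y=0$ in the first case and $y=2\um$ in the second. Then $|\lambda\delta-y|=\um/4$, so rounding the products $(1\pm\lambda)(1\pm\delta)/2$ replaces $\lambda\delta$ by $y$. Hence $s_0=w_0=[y]$. Since $\lambda y\le\um/4$, we find in the same way that $u_0=[0]$. The terms $\delta^2$, $\delta y$, and $y^2$ are less than $\um/4$ and are rounded away, so $\mu_0=\sigma_0=\gamma_0=\nu_0=2$. It follows that $\alpha_0=1$, $\nu_1'=\beta_1=0$, and
\[
x_1=b,\qquad r_1=p_1=(\delta-y)(1,-1)^\T,\qquad s_1=w_1'=y\,(1,-1)^\T .
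\]
In the first case $\mu_1=0$ and $\|r_1\|=\sqrt2\,\delta$.

In the second case $\delta-y=2\um N$ with the integer $N=7\kappa/8-1$. The values $\nu_1=8\um^2N^2$, $\mu_1=8\um^2N$, and $\alpha_1=N$ are computed exactly. Thus $r_2=0$ and $x_2=[y']$, where
\[
y'=2\um(N^2+N+1)\le2\um(N+1)^2=7\kappa\delta/8 .
\]
So $\|b-Ax_2\|=\sqrt2(\delta-\lambda y')\ge\sqrt2\,\delta/8$.

In both cases $\|b-Ax_0\|\ge\|b-Ax_1\|=\sqrt2(1-\lambda)\delta$. Every true residual therefore has norm at least $7\sqrt2\,\um\kappa/32$, and $7/32>1.01/5$.
\end{proof}

For these matrices \eqref{model} holds with $\epsilon=3\um$. The first case shows that the condition $\tau\ge\epsilon\kappa/c$ in Theorem~\ref{thm:main} is sharp up to a constant in this range of $\kappa$. The second shows that a residual gap of order $\epsilon\kappa$ can occur in a run which reports convergence. On the same data, and for small $\um$, Theorem~\ref{thm:main} guarantees that \PR{} reaches a residual of order at most $\um\sqrt\kappa\log(1/\um)$.

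Keeping $\nu_k'$ positive does not prevent breakdown. In IEEE double precision, take the same family with $\kappa=2^{42}$ and $\delta=2^{-13}$. Again $\lambda\delta=\um/4$, so $s_0=w_0=u_0=[0]$. The values $\alpha_0=1+\delta^2$, $\nu_1'=2\delta^2(1+\delta^2)$, $\beta_1=\delta^2$, and $w_1'=-\delta^2[0]$ are then computed exactly. Here $\nu_1'$ equals $\|r_1\|^2$, and yet $s_1=0$ and $\mu_1=0$.

\section{Future work}

First, our lower bound matches the threshold $\epsilon\kappa$ only for $\kappa\lesssim\um^{-1/2}$, and we do not know the correct threshold beyond that range. We do not claim that the other hypotheses of Theorem~\ref{thm:main}, or the radius in Theorem~\ref{thm:green}, are optimal.

Second, the preconditioned algorithms of \cite{CC} update the preconditioned residual recursively, and Meurant's predictor relies on local orthogonality. Each introduces an error that our analysis does not cover.

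Finally, we have not measured the parallel performance of \Safe{}. We have no general bound on how often its test fires, other than once per iteration.

\section{Conclusion}

Without preconditioning, and under the conditions of Theorem~\ref{thm:main}, \PR{} and \Pipe{} keep the $\sqrt\kappa$ iteration bound of exact CG in finite precision. They differ in attainable accuracy. \PR{} is backward stable when $\epsilon\kappa\log(1/\epsilon)$ is small, whereas \Pipe{} can lose a factor of $\kappa$ after a single sharp drop in the residual. Repeating the iterations in which such drops occur removes that factor when $M\epsilon\kappa^{3/2}\log(1/\epsilon)$ is small.

\appendix
\section{Dilation of a perturbed recurrence}

The idea of the following lemma is due to Chen \cite{Chen26}, who iterates Paige's augmentation \cite{Paige10} to obtain orthonormal vectors on copies of the original space. We include a proof because we need the bound in terms of the sum of the local errors.

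\begin{lemma}\label{lem:dil}
Let $S$ be symmetric, and let $v_0,\dots,v_J$ be unit vectors with $\ip{v_i}{v_{i+1}}=0$ and
\[
Sv_i=\zeta_{i-1}v_{i-1}+\zeta_iv_{i+1}+f_i\qquad(0\le i<J,\ \zeta_{-1}=0).
\]
Then there are a symmetric matrix $\hat S$ with $\|\hat S-I_{J+1}\otimes S\|\le10\sum_i\|f_i\|$, and orthonormal vectors $\hat v_0,\dots,\hat v_J$, which satisfy the same recurrence with $f_i=0$. The vector $\hat v_0$ is $v_0$ padded with zeros.
\end{lemma}

\begin{proof}
Work on $J+1$ copies of the space, numbered $0,\dots,J$. Vectors are placed in copy $0$. Matrices, including $S$ and outer products such as $v_iv_j^\T$, act on every copy. They commute with the cyclic shift $Z$ which sends each copy to the next. Put
\[
P_i=v_iv_i^\T,\qquad U_i=I+(Z-I)P_i,\qquad W_i=U_0\cdots U_{i-1},\qquad\hat v_i=W_iv_i .
\]
The $U_i$ are orthogonal. For $i<j$ we have $\ip{\hat v_i}{\hat v_j}=\ip{Z^\T v_i}{U_{i+1}\cdots U_{j-1}v_j}=0$, because the first vector lies in copy $J$ and the second has no component there.

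Let $S_0=S$ and $S_i=S+\zeta_{i-1}\big((Z-I)v_iv_{i-1}^\T+(Z^\T-I)v_{i-1}v_i^\T\big)$. Then
\begin{equation}\label{Si}
S_iP_i=\zeta_{i-1}Z^\T v_{i-1}v_i^\T+\zeta_iv_{i+1}v_i^\T+f_iv_i^\T .
\end{equation}
Also $U_i^\T S_iU_i=S_i+B_i+B_i^\T$ with $B_i=(Z-I)(I-P_i)S_iP_i$. When \eqref{Si} is substituted, the terms containing $\zeta_{i-1}$ cancel, and we find $\|U_i^\T S_iU_i-S_{i+1}\|\le4\|f_i\|$. Therefore
\[
S=W_iS_iW_i^\T+\sum_{l<i}N_l,\qquad N_l=W_lS_lW_l^\T-W_{l+1}S_{l+1}W_{l+1}^\T,\qquad\|N_l\|\le4\|f_l\|.
\]
Apply this to $\hat v_i$. Since $W_iZ^\T v_{i-1}=\hat v_{i-1}$ and $W_iv_{i+1}=\hat v_{i+1}$, \eqref{Si} gives
\[
S\hat v_i=\zeta_{i-1}\hat v_{i-1}+\zeta_i\hat v_{i+1}+F_i,\qquad F_i=W_if_i+\sum_{l<i}N_l\hat v_i .
\]
Let $F$ and $V$ have columns $F_i$ and $\hat v_i$ for $i<J$. The contribution of $N_l$ to $F$ is $N_lV$ with some columns set to zero, so $\|F\|\le5\sum_i\|f_i\|$. The matrix $V^\T F$ is $V^\T SV$ minus a symmetric tridiagonal matrix, so it is symmetric. Hence
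\[
\hat S=S-FV^\T-VF^\T(I-VV^\T)
\]
is symmetric, lies within $2\|F\|$ of $S$, and satisfies $\hat SV=SV-F$.
\end{proof}

\end{document}
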